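\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PARM}{\mathrm{PARM}}
\newcommand{\PORM}{\mathrm{PORM}}

\title{Optimal Steady-State Ridesharing with Driver Location Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the continuum ridesharing model of Rheingans-Yoo, Kominers, Ma and Parkes, in which each driver privately prefers one location. Their mechanism, PARM, was shown to be optimal when supply is unconstrained or all trips have the same demand. Assuming concave fare revenue, we give a truthful mechanism that maximizes revenue among steady-state mechanisms for every supply, demand pattern and discount factor $\delta$. It always earns at least half of the first-best. This factor is tight, and PARM guarantees no positive fraction. For uniform rider values, among others, and networks with two locations or with equal demand in opposite directions, we characterize when the first-best is attainable at every supply. Like PARM, our mechanism threatens a penalty. We show that both penalties and withheld wages can be avoided at a loss of $O((1-\delta)^{1/2})$, or $O((1-\delta)^{2/3})$ for uniform values, and that neither exponent can be improved.
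\end{abstract}

\section{Introduction}

Drivers on a ridesharing platform care about where they work. A platform that knew their preferences could send each driver to the places she likes and save on wages. But it has to ask, and a driver who expects lower pay in her favorite neighborhood has a reason to name a different one.

Rheingans-Yoo et al.~\cite{RKMP} formulate this as a mechanism design problem. Their \emph{Preference-Attentive Ridesharing Mechanism} (PARM) holds every driver to her outside option. It obtains truthful reports by keeping a driver at her reported location at least as often as at any other, and by threatening a penalty for declining service. They prove that PARM earns the full-information, first-best revenue in two cases: when the supply of every type is unlimited, and when all origin--destination pairs have the same demand. For other economies they report simulations.

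This leaves open what the best mechanism is when drivers are scarce and demand is uneven, and how much it can lose. In this paper we answer both questions. Section~\ref{sec:model} sets out the model, in which we assume only that rider values are bounded and give concave fare revenue. Section~\ref{sec:rarm} presents the \emph{Rent-Adjusted Ridesharing Mechanism} (RARM) and its guarantees, and Section~\ref{sec:worst} gives matching lower bounds. Our results are as follows.
\begin{itemize}
\item For every supply, demand pattern and discount factor $\delta$, RARM is incentive compatible and revenue-optimal among steady-state mechanisms, including those that treat individual drivers in randomized and history-dependent ways (Theorem~\ref{thm:opt}).
\item RARM earns at least half of the first-best (Theorem~\ref{thm:half}). No steady-state mechanism guarantees more, and PARM can earn an arbitrarily small fraction of what RARM earns (Theorem~\ref{thm:tight}).
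\item Suppose that there are two locations or that demand is equal in opposite directions, and that profit-maximizing quantities are unique. We give a necessary and sufficient condition for the first-best to be attainable at every supply (Theorem~\ref{thm:fb}). On $n$ locations, this extends the one-parameter family of demand patterns in~\cite{RKMP} to a family with $\Theta(n^2)$ parameters.
\item If drivers may leave for free and wages cannot be withheld, exact incentive compatibility costs $O((1-\delta)^{1/2})$ in revenue, and $O((1-\delta)^{2/3})$ for uniform rider values (Theorem~\ref{thm:free}). Both exponents are tight (Theorem~\ref{thm:lower}).
\end{itemize}
The longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

The closest work is~\cite{RKMP}, which builds on the network model of Bimpikis et al.~\cite{BCS}. We know of no later improvement of its guarantees. We take from it the model, the first-best program and the wage reduction at the reported location. We also reuse two of its proof ideas: decomposing driver flow into cycles, and averaging a flow with its reverse. Its two first-best theorems add that no penalty is needed, for $\delta$ near $1$ and drivers who must give up a period's pay to escape a false report. Theorem~\ref{thm:fb} extends the revenue statement for symmetric demand, but not this clause, which already fails for PARM in our larger class~\cite[Appendix~B]{RKMP}.

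Ma et al.~\cite{MFP}, Besbes et al.~\cite{BCL} and Af\`eche et al.~\cite{ALM} study drivers who choose strategically where to work. Banerjee et al.~\cite{BFL} give approximation guarantees for pricing in shared vehicle systems. These papers do not elicit location preferences.

Trading surplus against information rent is the standard method of Myerson~\cite{M}, and taking the better of two simple mechanisms is a familiar route to approximation~\cite{BILW}. Kr\"ahmer and Strausz~\cite{KS}, Bergemann et al.~\cite{BCW} and Ashlagi et al.~\cite{ADH} study sequential screening under ex post participation constraints. Our penalty-free mechanisms use the classical idea of postponing the attractive part of a job~\cite{L}, and one of them uses random restarts of a Markov chain, as in PageRank~\cite{BP}.

\section{Model}\label{sec:model}

There is a set $L$ of $n$ locations, time is discrete, and every move takes one period. In each period, a mass $d_{ij}\ge0$ of riders wants to go from $i$ to $j$. We write $\theta_i=\sum_jd_{ij}$, so that $d_{ij}=\theta_i\alpha_{ij}$ in the notation of~\cite{RKMP}. Rider values $v\in[0,1]$ are identically distributed. With $t$ drivers per unit of demand on a trip, the platform can collect
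\[
g(t)=\max_{p\in[0,1]}\;p\cdot\min\{t,\Pr[v\ge p]\}
\]
per unit of demand. The function $g$ is nondecreasing and $1$-Lipschitz, and $g(0)=0$. \emph{We assume throughout that $g$ is concave.} This holds for the uniform values used in~\cite{RKMP}, where $g(t)=t(1-t)$ up to $t=1/2$ and $g$ is constant afterwards. It also holds for $v\equiv1$, where $g(t)=\min\{t,1\}$. Dispatching a mass $z_{ij}$ of drivers from $i$ to $j$, with or without riders, yields fares
\[
R(z)=\sum_{i,j:\,d_{ij}>0}d_{ij}\,g(z_{ij}/d_{ij}).
\]

For each $\tau\in L$, there is a finite mass $s^\tau>0$ of drivers of \emph{type} $\tau$. Let $|s|=\sum_\tau s^\tau$. A type-$\tau$ driver gains utility $I$ from each period that she begins on the platform at location $\tau$. Her discount factor is $\delta\in(0,1)$, and her outside option $w$ is worth $W=(1-\delta)w$ per period, where $0<I<W$. We write $\eps=1-\delta$, and $\avg{a_t}=\eps\sum_{t\ge0}\delta^ta_t$ for a discounted average. Whenever $\delta$ varies, $W$ and $I$ stay fixed.

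A \emph{mechanism} collects reported types, hires drivers before the first period, and chooses their starting locations. In each period, a hired driver may provide service, decline and move as she likes, or leave for her outside option. She chooses before she learns her destination. A driver who has always provided service receives a dispatch in every period, possibly to stay in place, unless the platform releases her to her outside option. Hiring, dispatches, transfers and releases may be random and depend on history, but not on a driver's name.

A driver's \emph{net utility} in a period is her utility minus $W$, and her \emph{rent} is its expected discounted average. A mechanism is \emph{incentive compatible} (IC) if participating, reporting truthfully and always providing service is a best response when all other drivers do so. A single driver has no effect on aggregates. Our mechanisms use only the reported supply and are IC at every supply, so this behavior is an ex post Nash equilibrium. \emph{Revenue} is the discounted average of fares minus payments.\footnote{In a steady state this is the per-period revenue of~\cite{RKMP}. We depart from that paper by letting drivers leave at any time, and by letting the platform ration entry by lottery even when the job is strictly better than the outside option.}

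\subsection{Steady-State Plans}

A \emph{plan} $z=(z^\tau)_{\tau\in L}$ gives each type a nonnegative circulation within its supply:
\[
x_i^\tau:=\sum_jz_{ij}^\tau=\sum_jz_{ji}^\tau,\qquad X^\tau:=\sum_ix_i^\tau\le s^\tau .
\]
An IC mechanism is \emph{steady-state} if its aggregate dispatches equal the same plan in every period. Define
\begin{equation}\label{eq:S}
S(z)=R\Big(\sum_\tau z^\tau\Big)-W\sum_\tau X^\tau+I\sum_\tau x_\tau^\tau .
\end{equation}
As in~\cite[Lemma~1]{RKMP}, the \emph{first-best revenue} $\FB$ is the maximum of $S$ over plans. The revenue of PARM, denoted $\PARM$, is the maximum of $S$ subject to
\begin{equation}\label{eq:parm}
x_k^\tau\le x_\tau^\tau\qquad\text{for all }k,\tau\in L .
\end{equation}
The preference-oblivious benchmark $\PORM$ is the maximum of $R(z)-W\sum_{i,j}z_{ij}$ over single circulations of total mass at most $|s|$.

A \emph{cycle} is a simple directed cycle, possibly a loop. Every circulation is a sum of flows on cycles. One unit of flow on $C$ uses $|C|$ drivers, one at each location of $C$. We call $C$ a \emph{home cycle} for type $\tau$ if $\tau\in C$, and an \emph{away cycle} otherwise.

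\section{The Rent-Adjusted Ridesharing Mechanism (RARM)}\label{sec:rarm}

Under PARM, the only way to stop type $k$ from imitating type $\tau$ is to change where type $\tau$ drives. RARM can also pay type $k$ more.

\subsection{The Optimization with Rents}

Let $\OPT$ be the value of the following program over plans $z$ and rents $U\in\mathbb R^L$:
\begin{equation}\label{eq:opt}
\begin{aligned}
\max_{z,\;U\ge0}\quad&S(z)-\sum_\tau s^\tau U_\tau\\
\text{s.t.}\quad&U_k\ge U_\tau+I\,\frac{x_k^\tau-x_\tau^\tau}{s^\tau}\qquad\text{for all }k,\tau\in L .
\end{aligned}
\end{equation}
This is a concave maximization with linear constraints and $n^3+n$ variables. Fixing $U=0$ gives the program of PARM.

\begin{lemma}\label{lem:upper}
Every steady-state IC mechanism has revenue at most $\OPT$. Every IC mechanism has revenue at most $\OPT+(1-\delta)|s|$.
\end{lemma}

The reason is that a driver who imitates another type receives that type's transfers. Only the discounted time spent at the two preferred locations separates their payoffs.

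\subsection{Constructing RARM}

Fix an optimal solution $(z,U)$ of \eqref{eq:opt}. Some $U_k$ is zero, since otherwise all rents could be lowered together. The constraints for this $k$ give $s^\tau U_\tau\le Ix_\tau^\tau$ for every $\tau$. Hence $U_\tau=0$ when $X^\tau=0$, and otherwise
\begin{equation}\label{eq:u}
u_\tau:=\frac{s^\tau U_\tau}{X^\tau}\qquad\text{satisfies}\qquad0\le u_\tau\le I\,\frac{x_\tau^\tau}{X^\tau}\le I .
\end{equation}
Let $\pi_i^\tau=x_i^\tau/X^\tau$, and let $Q_{ij}^\tau=z_{ij}^\tau/x_i^\tau$ on the support of $\pi^\tau$. Flow balance says that $\pi^\tau$ is stationary for $Q^\tau$.

\begin{definition}
The \emph{Rent-Adjusted Ridesharing Mechanism} solves \eqref{eq:opt} for the reported supply, and treats a driver who reports $\tau$ as follows.
\begin{enumerate}[1.]
\item It hires her with probability $X^\tau/s^\tau$ and draws her starting location from $\pi^\tau$.
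\item At location $i$, it dispatches her to $j$ with probability $Q_{ij}^\tau$ and pays her
\begin{equation}\label{eq:pay}
W+u_\tau-I\cdot\one{i=\tau}.
\end{equation}
\item If she declines or leaves, it charges her $I/(1-\delta)$ and releases her.
\end{enumerate}
Trips are priced so that fares equal $R(\sum_\tau z^\tau)$.
\end{definition}

\begin{theorem}\label{thm:opt}
For every supply, demand pattern and $\delta\in(0,1)$, RARM is IC and earns $\OPT$. It is therefore revenue-optimal among steady-state IC mechanisms, and within $(1-\delta)|s|$ of optimal among all IC mechanisms.
\end{theorem}

\begin{proof}
A type-$k$ driver who reports $\tau$ and provides service at $i$ has net utility
\begin{equation}\label{eq:phi}
\phi(i)=u_\tau+I\big(\one{i=k}-\one{i=\tau}\big)\ge-I .
\end{equation}
After any history, serving forever thus gives a discounted sum of at least $-I/(1-\delta)$, while declining or leaving gives at most that. So she always serves. Her location has distribution $\pi^\tau$ in every period. With $\bar\phi=\sum_i\pi_i^\tau\phi(i)$, her rent is
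\begin{equation}\label{eq:mimic}
\frac{X^\tau}{s^\tau}\,\bar\phi=U_\tau+I\,\frac{x_k^\tau-x_\tau^\tau}{s^\tau}\le U_k ,
\end{equation}
with equality if $\tau=k$. A report with $X^\tau=0$ gives rent $0=U_\tau\le U_k$. Hence RARM is IC. Summing \eqref{eq:pay} over drivers shows that revenue is the objective of \eqref{eq:opt}, and Lemma~\ref{lem:upper} gives the rest.
\end{proof}

\begin{theorem}\label{thm:half}
In every economy, $\OPT\ge\max\{\PARM,\PORM\}$ and $\PARM+\PORM\ge\FB$. In particular, RARM earns at least $\FB/2$.
\end{theorem}

\begin{proof}
Taking $U=0$ gives $\OPT\ge\PARM$. Next, let the circulation $z$ attain $\PORM$, with mass $x_i$ at location $i$. Set $z^\tau=(s^\tau/|s|)z$ and $U_\tau=Ix_\tau/|s|$. The incentive constraints in \eqref{eq:opt} hold with equality, and $\sum_\tau s^\tau U_\tau=I\sum_\tau x_\tau^\tau$. The objective therefore equals $\PORM$.

Now decompose each type's flow in a first-best plan into cycles. Let $z_H$ be the plan formed by the home cycles, and $z_A$ the plan formed by the away cycles. Since $g$ is concave and $g(0)=0$, the function $R$ is subadditive, so $\FB\le S(z_H)+S(z_A)$. A home cycle visits $\tau$ once and every other location at most once. Thus $z_H$ satisfies \eqref{eq:parm}, and $S(z_H)\le\PARM$. The last term of \eqref{eq:S} vanishes for $z_A$, so $S(z_A)\le\PORM$.
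\end{proof}

\subsection{Cases with First-Best Revenue}

Because rents are costly, \eqref{eq:opt} shows that
\begin{equation}\label{eq:iff}
\OPT=\FB\iff\text{some first-best plan satisfies \eqref{eq:parm}}\iff\PARM=\FB .
\end{equation}
The next theorem thus applies to both mechanisms. Call demand \emph{reversible} if $d_{ij}=d_{ji}$ for all $i,j$. Symmetric demand in the sense of~\cite{RKMP} is the special case in which all $n^2$ entries are equal.

\begin{theorem}\label{thm:fb}
Suppose that demand is reversible or that $n=2$. Suppose also that for each $c>0$, the function $g(t)-ct$ has a unique maximizer $q(c)$ over $t\ge0$. Then $\OPT=\FB$ for every supply vector if and only if, for all $\tau\ne k$ and all $\mu\ge W$,
\begin{equation}\label{eq:cond}
d_{\tau\tau}\,q(\mu-I)+q(\mu-I/2)\sum_{j\notin\{\tau,k\}}d_{\tau j}\;\ge\;q(\mu)\sum_{j\ne\tau}d_{kj}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:fb}
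Assume that $q$ is well defined as in Theorem~\ref{thm:fb}.
\begin{enumerate}[(i)]
\item If demand is reversible and all $\theta_i$ are equal, then $\OPT=\FB$ for every supply.
\item For uniform values, $W<1$ and reversible demand, $\OPT=\FB$ for every supply if and only if
\[
(1-W)(\theta_k-\theta_\tau)\le\tfrac I2\,(\theta_\tau+d_{\tau\tau}-d_{\tau k})\qquad\text{for all }\tau\ne k .
\]
\item For uniform values, $W<1$ and $L=\{0,1\}$, $\OPT=\FB$ for every supply if and only if $(1-W)\,|d_{00}-d_{11}|\le I\min\{d_{00},d_{11}\}$, whatever $d_{01}$ and $d_{10}$ are.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because $q$ is nonincreasing. For uniform values, $q(c)=(1-c)^+/2$, so \eqref{eq:cond} is automatic when $\mu\ge1$. For $\mu\in[W,1]$, twice its left side minus twice its right side is
\[
(1-\mu)(\theta_\tau-d_{\tau k}-\theta_k+d_{k\tau})+\tfrac I2(\theta_\tau+d_{\tau\tau}-d_{\tau k}).
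\]
This is affine in $\mu$ and nonnegative at $\mu=1$, so only $\mu=W$ needs checking. That gives (ii) and (iii).
\end{proof}

Reversibility in (i) cannot be weakened to equality of inflow and outflow at each location; see Appendix~\ref{app:example}.

Condition \eqref{eq:cond} is what \eqref{eq:parm} requires when almost all drivers have type $\tau$. The substance of Theorem~\ref{thm:fb} is that no mixture of types is worse, even though types can displace one another from their home cycles. Two lemmas establish this.

\begin{lemma}\label{lem:structure}
Under the hypotheses of Theorem~\ref{thm:fb}, for every supply there are a first-best plan made of cycles of length at most two, a number $\mu\ge W$ and a set $A\subseteq L$ with the following properties, where $y_C$ is the total flow on $C$.
\begin{enumerate}[(i)]
\item If a type drives $C$ as an away cycle, then that type is in $A$ and $C\cap A=\emptyset$.
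\item If $C\cap A\ne\emptyset$, then only types in $C\cap A$ drive $C$.
\item Suppose that every edge of $C$ has the same demand $d_C$. If $C\cap A\ne\emptyset$, then $y_C\ge d_C\,q(\mu-I/|C|)$. If some type drives $C$ as an away cycle, then $y_C=d_C\,q(\mu)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:share}
The plan in Lemma~\ref{lem:structure} can be chosen with numbers $\beta_\tau\ge0$, $\tau\in A$, such that type $\tau$ drives exactly a fraction $\beta_\tau$ of the away flow on every cycle, and at least a fraction $\beta_\tau$ of the flow on every cycle through $\tau$.
\end{lemma}

Here $A$ consists of the types with the lowest shadow wage. Lemma~\ref{lem:share} says that whichever of them takes a large share of the away work can be given at least as large a share of the work at its own location.

\subsection{Revenue with No Penalty}

The penalty in RARM deters a driver from misreporting, watching her dispatches, and leaving when they turn unfavorable. A platform could disguise a penalty by withholding early wages. The next definition excludes this too.

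\begin{definition}
A mechanism is \emph{penalty-free} if it never charges a driver anything, and it pays a driver who reported $\tau$ at least PARM's wage, $W-I\cdot\one{i=\tau}$, in each period in which she carries out a dispatch from $i$.
\end{definition}

\begin{definition}
\emph{RARM with restarts} hires and pays as RARM does, but charges no penalty. Let $\gamma=1/(1+\sqrt{1-\delta})$. A hired driver who reported $\tau$ starts at $\tau$, on \emph{probation}. In each period, with probability $1-\gamma$ she is dispatched to a location drawn from $\pi^\tau$, which ends any probation. Otherwise she stays at $\tau$ if she is on probation, and follows $Q^\tau$ if she is not. A driver who declines goes unpaid, and may resume at any time from $\tau$, on probation. Trips are priced optimally for each period's flow.
\end{definition}

\begin{theorem}\label{thm:free}
Let $G$ be the per-period fares of RARM.
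\begin{enumerate}[(i)]
\item For every economy and every $\delta\in(0,1)$, RARM with restarts is penalty-free and IC, and earns at least $\OPT-2G\sqrt{1-\delta}$.
\item Suppose that $g$ has a Lipschitz derivative, as it does for uniform values. For each fixed economy, as $\delta\to1$, there are penalty-free IC mechanisms that earn at least $\OPT-O((1-\delta)^{2/3})$. The constant depends on the economy.
\end{enumerate}
\end{theorem}

For part (i), restarts limit the length of the unfavorable stretch that a misreporting driver can avoid by leaving. Probation makes her begin with the worst possible such stretch, which cancels the value of the option. For part (ii), we replace most of the probation by a slight early bias toward home cycles, reversed later. When $g$ is smooth, this has only a second-order cost.

\begin{remark}
It matters that revenue counts the early periods. Take any first-best plan and pay PARM's wage. Hold each hired driver at her reported location for $T$ periods, where $\delta^T\le1/2$, then run the plan, and release anyone who declines. A misreporting driver gains nothing by leaving early, and otherwise has rent at most $-I(1-\delta^T)+I\delta^T\le0$. So in every economy, a penalty-free IC mechanism earns exactly $\FB$ in every period from $T$ on. The cost of private information has only been moved to the start.
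\end{remark}

\section{Worst-Case Results}\label{sec:worst}

We now show that the guarantees in Theorems~\ref{thm:half} and~\ref{thm:free} are tight. Two locations, $L=\{0,1\}$, suffice.

\subsection{Comparison with the First-Best and PARM}

\begin{theorem}\label{thm:tight}
Over economies with two locations and uniform values, the infimum of $\OPT/\FB$ is $1/2$. There is also a sequence of such economies along which $\OPT/\FB\to1$ and $\PARM/\FB\to0$.
\end{theorem}

\begin{proof}
Let $d_{11}=D$ be the only demand, let $s^0=1$, and let $W<1$. Fares are at most $x_1^0+x_1^1$, so every plan has
\begin{equation}\label{eq:two}
S(z)\le(1-W)x_1^0-(W-I)x_0^0+(1-W+I)s^1 .
\end{equation}
Putting all drivers on the loop at $1$ shows that, as $D\to\infty$, $\FB\to(1-W)+(1-W+I)s^1$ and $\PORM\to(1-W)(1+s^1)$.

First fix $I\in(0,1)$, and take $W=1-\beta$ and $s^1=\beta/I$, with $\beta>0$ small enough that $W-I\ge\beta$. The constraints of \eqref{eq:opt} give $s^1U_1\ge\beta(x_1^0-x_0^0)$. Subtracting this from \eqref{eq:two} gives $\OPT\le\beta+\beta^2/I$, while $\FB\to2\beta+\beta^2/I$. Letting $\beta\to0$ proves the first claim, given Theorem~\ref{thm:half}.

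Next take $W=3/4$, $I=1/4$ and $s^1=\beta$. Under \eqref{eq:parm} we have $x_1^0\le x_0^0$, so \eqref{eq:two} gives $\PARM\le\beta/2$. On the other hand, $\OPT\ge\PORM\to(1+\beta)/4$ and $\FB\to1/4+\beta/2$. Again let $\beta\to0$.
\end{proof}

\subsection{The Cost of Having No Penalty}

\begin{theorem}\label{thm:lower}
Let $W=1/2$, $I=1/4$, $(s^0,s^1)=(2,1)$ and $d_{01}=d_{10}=0$. In Economy~1, $v\equiv1$ and $(d_{00},d_{11})=(1,2)$. In Economy~2, values are uniform and $(d_{00},d_{11})=(4,16)$. In Economy $p\in\{1,2\}$, for all $\delta$ close enough to $1$, every penalty-free IC mechanism, steady-state or not, earns less than
\[
\OPT-10^{-4}(1-\delta)^{p/(p+1)} .
\]
\end{theorem}

In both economies, half of the type-$0$ drivers should work at location $1$. Rotating them often wastes trips. Rotating them rarely invites a type-$1$ driver to report type $0$ and leave at the end of a long stay at $1$.

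\section{Discussion}

With concave fare revenue, the optimal steady-state mechanism adds one number per type to PARM's wage and solves a program of essentially the same size. This raises the worst-case share of the first-best from zero to one half. For patient drivers, nearly all of this revenue can be kept without any penalty.

Two limits should be noted. For non-reversible demand on three or more locations, \eqref{eq:iff} tests whether the first-best is attainable at a given supply, but we have no explicit analogue of \eqref{eq:cond}. Also, the factor of one half and the probation argument both use the assumption that each driver prefers a single location, with a commonly known intensity. We have not addressed richer preferences.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}

Consider an IC mechanism. Let $U_\tau\ge0$ be the rent of type $\tau$, and let $z_{ij}^\tau(t)$ be the expected mass of type $\tau$ dispatched from $i$ to $j$ in period $t$. Extend $S$ to unbalanced flows by taking $x_i^\tau$ to be the outflow from $i$. The discounted average payment to type $\tau$ is $s^\tau U_\tau+\avg{WX^\tau(t)-Ix_\tau^\tau(t)}$. Put $\bar z=\avg{z(t)}$, with outflows $\bar x$. By concavity of $R$,
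\begin{equation}\label{eq:account}
\text{revenue}\le\avg{S(z(t))}-\sum_\tau s^\tau U_\tau\le S(\bar z)-\sum_\tau s^\tau U_\tau .
\end{equation}
A type-$k$ driver who reports $\tau$ and always serves faces the same distribution of dispatches and transfers as type $\tau$. Hence
\[
U_k\ge U_\tau+I(\bar x_k^\tau-\bar x_\tau^\tau)/s^\tau .
\]
For a steady-state mechanism, $\bar z$ is a plan. So $(\bar z,U)$ is feasible in \eqref{eq:opt}, which proves the first claim.

In general, $x_i^\tau(t+1)\le\sum_jz_{ji}^\tau(t)$, and so $\bar x_i^\tau\le\eps x_i^\tau(0)+\sum_j\bar z_{ji}^\tau$. The shortfalls of inflow relative to outflow in $\bar z^\tau$ therefore total at most $\eps s^\tau$, and the excesses have the same total. Redirect that much flow from destinations with an excess to destinations with a shortfall, keeping its origins. This gives a plan with the same $\bar x$, which is feasible together with $U$. Since $g$ is nondecreasing and $1$-Lipschitz, $S$ falls by at most $\eps|s|$. \qed

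\subsection{Proof of Lemma~\ref{lem:structure}}

If $n=2$, every cycle has length at most two. If demand is reversible, reversing all flows preserves $R$ and every $x_i^\tau$. By concavity, the average of a first-best plan and its reverse is then first-best, and it is a sum of loops and two-cycles. In both cases, $\FB$ is the maximum over $y_C^\tau\ge0$, $|C|\le2$, of
\[
\sum_CR_C(y_C)-\sum_{C,\tau}\big(W|C|-I\cdot\one{\tau\in C}\big)y_C^\tau
\quad\text{subject to}\quad\sum_C|C|\,y_C^\tau\le s^\tau .
\]
Here $y_C=\sum_\tau y_C^\tau$, and $R_C$ is the fare revenue on the edges of $C$. The objective is concave and Lipschitz, and the constraints are linear. At an optimum, the Karush--Kuhn--Tucker conditions give numbers $\mu_\tau\ge W$ and supergradients $|C|\rho_C$ of $R_C$ at $y_C$ such that
\begin{equation}\label{eq:kkt}
\rho_C+\frac{I}{|C|}\one{\tau\in C}\le\mu_\tau,\qquad\text{with equality if }y_C^\tau>0 .
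\end{equation}
Let $\mu=\min_\tau\mu_\tau$ and $A=\{\tau:\mu_\tau=\mu\}$.

(i) Suppose that type $j$ drives $C$ and $j\notin C$. For every $\tau\in A$, \eqref{eq:kkt} gives $\mu\le\mu_j=\rho_C\le\mu-I\cdot\one{\tau\in C}/|C|$. Hence $j\in A$, $C\cap A=\emptyset$ and $\rho_C=\mu$.

(ii) If $C$ meets $A$, then $\rho_C\le\mu-I/|C|$. A type $j$ that drives $C$ lies on $C$ by (i). Thus $\mu_j=\rho_C+I/|C|\le\mu$, and $j\in A$.

(iii) If $d_C=0$, the first claim is trivial. The second case cannot then arise, because $y_C>0$ would force $\rho_C=0<\mu$. If $d_C>0$, then $\rho_C$ is a supergradient of $g$ at $t=y_C/d_C$. When $\rho_C=\mu$, this means $t=q(\mu)$. When $\rho_C\le c:=\mu-I/|C|$, having $t<q(c)$ would give $g(q(c))-g(t)\le c\,(q(c)-t)$, contradicting the uniqueness of $q(c)$. \qed

\subsection{Proof of Lemma~\ref{lem:share}}

If there is no away flow, take $\beta=0$. Otherwise divide the work of the types in $A$ into \emph{jobs}. Job $0$ is all of the away flow, and every type in $A$ is eligible for it. Each cycle $C$ that meets $A$ and has $y_C>0$ is a further job, for which the types in $C\cap A$ are eligible. By Lemma~\ref{lem:structure}, these jobs are done only by eligible types, and they are all that the types in $A$ do. Let $m_J>0$ be the mass of drivers on job $J$.

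Consider shares $\sigma_{\tau J}\ge0$, supported on eligible types, with
\[
\sum_\tau\sigma_{\tau J}=1\ \text{ for every job }J,\qquad\sum_Jm_J\sigma_{\tau J}=X^\tau\ \text{ for every }\tau\in A .
\]
This set is compact, and the given plan shows that it is nonempty. Giving type $\tau$ a fraction $\sigma_{\tau J}$ of every flow in job $J$ preserves the aggregate flow and each $X^\tau$. It also preserves total location utility: job $0$ avoids $A$, and job $C$ yields $Iy_C$ whichever eligible types do it. Every choice of shares thus gives a first-best plan with the properties in Lemma~\ref{lem:structure}.

Choose the shares to minimize $\sum_Jm_J\sum_\tau\sigma_{\tau J}^2$, and put $\beta_\tau=\sigma_{\tau0}$. Suppose that $\sigma_{\tau C}<\beta_\tau$ for some job $C$ and some $\tau\in C\cap A$. Since $\sum_{j\in C\cap A}\sigma_{jC}=1\ge\sum_{j\in C\cap A}\beta_j$, some $j\in C\cap A$ has $\sigma_{jC}>\beta_j$. Move a small mass of job $C$ from $j$ to $\tau$, and the same mass of job $0$ from $\tau$ to $j$. This is feasible because $\sigma_{jC}>0$ and $\beta_\tau>0$. It changes the sum of squares at rate $2(\sigma_{\tau C}-\beta_\tau+\beta_j-\sigma_{jC})<0$, a contradiction. \qed

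\subsection{Proof of Theorem~\ref{thm:fb}}

For $\tau\ne k$, the cycle $\{\tau,k\}$ contributes equally to $x_\tau^\tau$ and $x_k^\tau$. Under either hypothesis, every other cycle of length at most two has the same demand on all of its edges.

\emph{Sufficiency.} Take the plan of Lemma~\ref{lem:share}. Types outside $A$ drive only home cycles, so they satisfy \eqref{eq:parm}. For $\tau\in A$ and $k\ne\tau$, the two lemmas give
\[
x_\tau^\tau-x_k^\tau\ge\beta_\tau\Big(d_{\tau\tau}\,q(\mu-I)+q(\mu-I/2)\sum_{j\notin\{\tau,k\}}d_{\tau j}-q(\mu)\sum_{j\ne\tau}d_{kj}\Big)\ge0 .
\]
Now apply \eqref{eq:iff}.

\emph{Necessity.} Suppose that \eqref{eq:cond} fails at $(\tau,k,\mu)$. Consider first an economy with only type-$\tau$ drivers. For plans made of cycles of length at most two,
\[
S=\Lambda(y)+(\mu-W)X^\tau,\qquad\Lambda(y)=\sum_C\Big(R_C(y_C)-\big(\mu|C|-I\cdot\one{\tau\in C}\big)y_C\Big).
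\]
Every maximizer of $\Lambda$ over $y\ge0$ has $y_C=d_C\,q(\mu-I\cdot\one{\tau\in C}/|C|)$ for all $C\ne\{\tau,k\}$. It therefore has $x_k^\tau>x_\tau^\tau$. Fix one maximizer, and let $s^\tau>0$ be the mass of drivers that it uses. At this supply it maximizes both terms of $S$, so every first-best plan of this form maximizes $\Lambda$. Any first-best plan can be brought into this form without changing $x^\tau$, as in the proof of Lemma~\ref{lem:structure}. Hence all first-best plans have $x_k^\tau>x_\tau^\tau$.

Now give every other type supply $\eta>0$, which cannot lower $\FB$. Suppose that $\OPT=\FB$ along a sequence $\eta\to0$. By \eqref{eq:iff}, there are first-best plans satisfying \eqref{eq:parm} along this sequence. A limit point of them is a first-best plan of the one-type economy that satisfies \eqref{eq:parm}, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

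Fix a report $\tau$ with $X^\tau>0$, and drop $\tau$ from $u$, $\pi$ and $Q$. For a true type $k\ne\tau$, define $\phi$ and $\bar\phi$ as in \eqref{eq:phi} and \eqref{eq:mimic}. In both constructions, a truthful driver has nonnegative net utility in each period of service, and always serving is optimal for her and gives the rent in \eqref{eq:opt}. By \eqref{eq:mimic} and $U_k\ge0$, incentive compatibility follows once we show that
\begin{equation}\label{eq:goal}
\text{a hired type-$k$ driver's expected discounted sum of net utilities is at most }\bar\phi^+/\eps ,
\end{equation}
whatever her strategy. Here $\bar\phi^+=\max\{\bar\phi,0\}$.

\paragraph{Part (i).}
Add a probation state $*$, with $Q_{**}=1$ and $\phi(*)=u-I$. By \eqref{eq:u}, $\phi(*)\le0$, and $\phi(*)$ is the least value of $\phi$. Let $H=\sum_{t\ge0}(\delta\gamma)^tQ^t\phi$. Then
\[
H=\phi+\delta\gamma QH,\qquad\pi\cdot H=\frac{\bar\phi}{1-\delta\gamma},\qquad H(*)=\min H\le0 .
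\]
Put $b=\bar\phi^+/\eps-H(*)$ and $V=H+b$. Then $\eps b\ge\bar\phi^+$ and $V\ge V(*)=\bar\phi^+/\eps\ge0$. Since $\delta(1-\gamma)\le1-\delta\gamma$,
\[
\phi+\delta\gamma QV+\delta(1-\gamma)\,\pi\cdot V
=H+\delta b+\frac{\delta(1-\gamma)}{1-\delta\gamma}\,\bar\phi
\le H+\delta b+\bar\phi^+\le V .
\]
Assign the value $V(*)$ to a driver who has declined and not yet resumed. Serving for one period and then receiving $V$ is worth at most $V$, by the last display. Declining is worth at most $I-W+\delta V(*)\le V(*)$, and leaving is worth $0$. Since $V$ is bounded, iterating these inequalities bounds the value of every strategy by $V$. The driver starts at $*$, so \eqref{eq:goal} holds.

In period $t$, a fraction $\gamma^t$ of hired drivers is on probation, and the rest are distributed as $\pi$. The flow of type $\tau$ is thus at least $\gamma(1-\gamma^t)z^\tau$ on every edge. By monotonicity and concavity, fares are at least $\gamma(1-\gamma^t)G$. Payments are no higher than under RARM, since drivers are at their reported locations at least as often. Finally, $\delta\gamma=1-\sqrt\eps$, so
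\[
\avg{\gamma(1-\gamma^t)}=\gamma\Big(1-\frac{\eps}{1-\delta\gamma}\Big)=\frac{1-\sqrt\eps}{1+\sqrt\eps}\ge1-2\sqrt\eps .
\]

\paragraph{Part (ii): construction.}
Hiring is as in RARM. A driver who declines is released at no charge, so declining is worse than leaving. If $u=I$, then \eqref{eq:u} shows that type $\tau$ drives only the loop at $\tau$. We keep such drivers there at wage $W$, and \eqref{eq:goal} is immediate. Assume from now on that $u<I$.

Decompose $z^\tau$ into cycles, and let $\lambda_C>0$ be the fraction of its drivers on $C$. If both home and away cycles occur, let $\nu=\lambda(\cdot\mid\text{home})-\lambda(\cdot\mid\text{away})$. Otherwise let $\nu=0$. For $k\ne\tau$, put
\[
\xi_C=\frac{\one{k\in C}-\one{\tau\in C}}{|C|},\qquad\psi=u-I\sum_C\nu_C\xi_C .
\]
We have $\xi_C\le0$ on home cycles and $\xi_C\ge0$ on away cycles, so $\psi\ge0$. If $\psi=0$, then $u=0$, and the $\xi_C$ are all nonnegative or all nonpositive. Fix $K>0$ such that $K\psi\ge2I$ for every pair $(\tau,k)$ with $\psi>0$.

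A hired driver first spends $T_0$ periods of probation at $\tau$, at wage \eqref{eq:pay}. We reset the clock to zero when probation ends, and divide later time into blocks $j=j_0,j_0+1,\dots$. The constants $T_0$ and $j_0$ are common to all types and are chosen below. Let $J=\lceil\eps^{-1/3}\rceil$. Block $j$ starts at time $t_j$ and has length $\ell_j=n!\,\min\{j,J\}^2$. Define
\[
\omega_j=\sum_{t=t_j}^{t_{j+1}-1}\delta^t,\qquad B_j=K\delta^{t_j}(\ell_j-\ell_{j_0}),\qquad a_j=\frac{B_{j+1}-B_j}{\omega_j}.
\]
Then $\sum_{j\le N}\omega_ja_j=B_{N+1}$ and $\sum_j\omega_ja_j=0$. For small $\eps$, we have $\delta^{\ell_j}\ge1/2$ for every $j$, so $\omega_j\ge\delta^{t_j}\ell_j/2$ and
\begin{equation}\label{eq:tilt}
|a_j|\le2K\Big(\frac{\ell_{j+1}-\ell_j}{\ell_j}+\eps\ell_j\Big)=O\Big(\frac1{\min\{j,J\}}\Big).
\end{equation}
The implied constant does not depend on $j_0$. We can therefore fix $j_0$ so that, for all small $\eps$, $|a_j|\le1$ and $\lambda+a_j\nu$ is a probability distribution for every $j\ge j_0$ and every type. We then fix $T_0$ so that $T_0(I-u)\ge I\ell_{j_0}$ for every type with $u<I$.

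For block $j$, independently draw a cycle from $\lambda+a_j\nu$ and a uniform starting location on it. The dispatch just before the block takes the driver to that location, and nothing about the draw is revealed earlier. She follows the cycle until the last dispatch of the block, and is paid $W+(1-a_j)u-I\cdot\one{i=\tau}$ at location $i$. The mechanism is penalty-free. Since $\sum_j\omega_ja_j=0$, a truthful driver has rent $U_\tau$.

\paragraph{Part (ii): incentives.}
A misreporting driver who leaves during probation gains nothing. Completing probation costs her at least $T_0(I-u)\ge I\ell_{j_0}$ on the reset clock. So it suffices to bound her gain from the blocks by $\bar\phi^+/\eps+I\ell_{j_0}$.

Suppose that she serves exactly the periods $t<T$. Define $N$ by $t_N\le T<t_{N+1}$, with $N=\infty$ if she never leaves. Serving all of block $j$ has expected discounted value $\omega_j(\bar\phi-a_j\psi)$. The event $\{j\le N\}$ is that she serves period $t_j-1$, so it is independent of the draw for block $j$. Let $Y$ be the discounted net utility of the part of block $N$ that she skips. Her expected gain is
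\begin{equation}\label{eq:stop}
\mathbb E\Big[\bar\phi\sum_{j\le N}\omega_j-\psi B_{N+1}-Y\Big],
\end{equation}
where the last two terms are zero if $N=\infty$. The first term is at most $\bar\phi^+/\eps$.

If $\psi>0$, then $-Y\le I\delta^{t_N}\ell_N$ and $\psi B_{N+1}\ge I\delta^{t_N}(\ell_N-\ell_{j_0})$, which gives the required bound.

If $\psi=0$, her net utility at $i$ is $I(\one{i=k}-\one{i=\tau})$. When all $\xi_C\ge0$, the undiscounted sum over any stretch of one cycle is at least $-I$. Summation by parts gives $Y\ge-I$, and the bound follows from \eqref{eq:stop}. When all $\xi_C\le0$, each block consists of whole laps and has undiscounted sum at most $0$. Every partial sum from time zero is then at most $I$, and by summation by parts so is her gain. This proves \eqref{eq:goal}.

\paragraph{Part (ii): revenue.}
In every period of block $j$ but the last, flows and total payments are fixed affine functions of $a_j$. Revenue in these periods is therefore a fixed function of $a_j$ that has a Lipschitz derivative and equals $\OPT$ at zero. So it is at least $\OPT+\kappa a_j-O(a_j^2)$ for a constant $\kappa$. The linear terms cancel because $\sum_j\omega_ja_j=0$. Each probation period, and the last period of each block, loses a further $O(1)$. By \eqref{eq:tilt}, the total loss is at most
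\[
O(\eps)\Big(T_0+\sum_j\delta^{t_j}+\sum_j\omega_ja_j^2\Big)=O(\eps)\Big(J+\frac1{\eps J^2}\Big)=O(\eps^{2/3}),
\]
where the two terms in the middle come from $j<J$ and $j\ge J$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $z^\circ$ put one unit of type $0$ on each loop, and one unit of type $1$ on loop $1$. In both economies, fares on loop $0$ have supergradient $1/2$ at flow $1$, and fares on loop $1$ have supergradient $3/4$ at flow $2$. Let $\Gamma(a)$ be the amount by which fares on loop $0$ at flow $a$ lie below this supporting line. Then $\Gamma$ is $\frac12$-Lipschitz, and $\Gamma(a)=(|a-1|/2)^p$ on $[0,2]$.

Value each loop dispatch at its supergradient. A type-$0$ driver then contributes $1/4$ to $S$ on either loop. A type-$1$ driver contributes $1/2$ on loop $1$ and $0$ on loop $0$. Any other activity contributes at most $0$. For an arbitrary flow $z$ within the supply, let $a$ and $a'$ be the masses of types $0$ and $1$ on loop $0$, and let $m$ be the fraction of all type-$0$ drivers who are on neither loop. Then
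\begin{equation}\label{eq:gap}
S(z^\circ)-S(z)\ge\Gamma(a+a')+\frac{a'}2+\frac m2\ge\Gamma(a)+\frac m2 .
\end{equation}
So $z^\circ$ is first-best. It satisfies \eqref{eq:parm}, and hence $\OPT=S(z^\circ)$.

Suppose that a penalty-free IC mechanism earns $\OPT-\Delta$, with $\Delta\le10^{-4}\eps^{p/(p+1)}$. Define $a_t$ and $m_t$ as above for period $t$, and let $e_t=|a_t-1|/2$. By the first inequality in \eqref{eq:account} and by \eqref{eq:gap}, $\Delta\ge\avg{e_t^p+m_t/2}+U_1$. With Jensen's inequality, this gives
\[
\avg{e_t}\le\Delta^{1/p},\qquad\avg{m_t}\le2\Delta,\qquad U_1\le\Delta .
\]
Let $M=\lfloor1/(4\eps)\rfloor$ and $\ell=\lceil\eps^{-p/(p+1)}\rceil$. For small $\eps$, we have $\ell\le M$, $M\ge1/(8\eps)$, and $\delta^t\ge1/2$ for all $t\le2M$. Averaging over $t<M$ gives a period $t<M$ with
\[
e_t+\sum_{r=t}^{t+\ell-1}m_r\le16\Delta^{1/p}+32\ell\Delta\le\frac14 .
\]
A type-$0$ driver is on loop $0$ in period $t$ with probability at most $1/2+e_t$. She cannot change loops without spending a period on neither. So with probability at least $1/4$, she is on loop $1$ in all of the periods $t,\dots,t+\ell-1$.

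Let a type-$1$ driver report type $0$ and serve in all periods before $t$. From period $t$ on, she serves while she is at location $1$, for at most $\ell$ periods, and then leaves. Because the mechanism is penalty-free, her net utility is at least $I$ when she serves at $1$, at least $-I$ when she serves at $0$, and at least $0$ when she is off the platform. In a period $r<t$, she is on loop $1$ with probability at least $1/2-e_r-m_r$, so her expected net utility is at least $-2I(e_r+m_r)$. Her rent is therefore at least
\[
I\Big(\frac{\eps\ell}8-6\Delta^{1/p}\Big)\ge\frac14\Big(\frac18-\frac6{100}\Big)\eps^{1/(p+1)}>\Delta\ge U_1 .
\]
This contradicts incentive compatibility. \qed

\section{Failure of the First-Best Without Reversibility}\label{app:example}

We give an economy in which every location has inbound and outbound demand $3$, and yet $\OPT<\FB$. Values are uniform, $W=1/2$ and $I=1/4$. The locations are a hub $\tau$, an isolated location $k$, and three disjoint copies of a path $v_1,\dots,v_5$. The table lists the edges with positive demand, a number $a_e$ for each, and the flow $z_e=d_e(1-W+a_e)/2$ at which marginal fare revenue is $W-a_e$. On edges with no demand, set $a_e=W$ and $z_e=0$.
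\[
\begin{array}{l|ccc}
\text{edge }e&d_e&a_e&z_e\\\hline
\tau\to v_1,\ v_5\to\tau&1&-I/10&1/4-I/20\\
v_l\to v_{l+1}&2&3I/10&1/2+3I/10\\
v_{l+1}\to v_l&1&7I/10&1/4+7I/20\\
\text{loops at }v_1,v_5&1&I&1/4+I/2\\
\text{loop at }k&3&0&3/4
\end{array}
\]
This flow is a circulation. It decomposes uniquely into the loop at $k$, the path loops, the two-cycles along the paths, and three long cycles through $\tau$. Write $a(C)=\sum_{e\in C}a_e$. The loop at $k$ has $a(C)=0$, and the other cycles just listed have $a(C)=I$. Any remaining cycle uses an edge with no demand and at most two hub edges, so it has $a(C)\ge W-I/5>I$.

Let $s^\tau=10$ and $s^k=I/10$. Give each path type exactly enough supply to drive its own loop, if it has one, and half of each adjacent two-cycle. Bounding fares by their tangents at $z$ shows that any plan with cycle flows $y_C^j$ satisfies
\[
S\le\text{constant}+\sum_{j,C}y_C^j\big(I\cdot\one{j\in C}-a(C)\big)\le\text{constant}+Is^k .
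\]
Equality holds exactly when the aggregate flow is $z$, all of type $k$ drives the loop at $k$, and every other cycle is driven by types that lie on it. These conditions can be met, so they describe the first-best plans.

In any such plan, the path loops and two-cycles use up the path types. Type $\tau$ must then drive the three long cycles and the rest of the loop at $k$. Hence
\[
x_\tau^\tau=\frac34-\frac{3I}{20}<\frac34-\frac I{10}=x_k^\tau ,
\]
and $\OPT<\FB$ by \eqref{eq:iff}.

\end{document}
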